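# *When Are Absolute Correlations Independent?*

Claude

*Autonomous unpublished manuscript*

*ABSTRACT* — Correlated anomaly detection works with the absolute values of sample correlations, and its analysis treats them as independent. This paper determines when that is true. Take $n$ Gaussian streams in a window of length $d+1$, where $k$ streams have mutual correlation $\mu$. The absolute correlations are asymptotically independent in total variation if and only if
$$\frac{n^3}{d^2}+nk^2\mu^4+k^3\mu^2\min\{1,d\mu^2\}^2\to0 .$$
Without anomalies the threshold is $d\asymp n^{3/2}$, against $d\asymp n^3$ for signed correlations, and we compute the exact distance at the threshold. With a weak common factor, lengthening the window first creates independence and then destroys it. We also exhibit anomaly sets that the signed matrix reveals and that no test on the absolute matrix can detect.

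## I. INTRODUCTION

Chen et al. [1] detect correlated anomalies by computing the Pearson correlations of $n$ streams, taking absolute values, and examining the resulting matrix $\mathbf P$. Their degeneration theorem assumes that the entries outside the anomaly block are independent. Their generative algorithm gPS draws all entries independently, given the anomaly labels. Yet the entries all come from one window. We ask *for which windows, and which anomaly sets, the entries of $\mathbf P$ really are independent*.

Let the window have length $d+1$, let $k$ streams have mutual correlation $\mu$, and put
$$\kappa=\min\{1,d\mu^2\},\qquad \Psi=\frac{n^3}{d^2}+nk^2\mu^4+k^3\mu^2\kappa^2 .$$
We prove that independence holds asymptotically **exactly when $\Psi\to0$**. Each term measures one source of dependence.

- *Triangles.* The three squared correlations among three streams have a normalized third mixed moment of order at least $1/d$.
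- *A normal stream and two anomalies.* The two squared correlations of the normal stream have correlation about $\mu^2$.
- *Three anomalies.* Two squared correlations that share a stream have correlation about $\mu\kappa$. The factor $\kappa$ is the gain from discarding signs.

The proof reveals one stream at a time and meets two challenges.

- *First challenge*, the signed row of a new stream is far from a product law in the range of interest. Independence appears only after its signs are summed out.
- *Second challenge*, conditioning on the earlier streams reveals too much when $\mu>0$. We must also show that their absolute correlations say little about their signs.

The *main contribution* is the criterion above, together with the exact limit $\operatorname{erf}\sqrt{c/24}$ of the distance from independence when $\mu=0$ and $n^3/d^2\to c$. Section III proves both. Section IV derives the consequences for detection.

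## II. RELATED WORKS

For signed entries, Bubeck, Ding, Eldan and Rácz [2] and Jiang and Li [3] showed that a Wishart matrix is close to a Gaussian matrix when $d\gg n^3$, and [2] showed that this is sharp. Rácz and Richey [4] computed the critical distance. Mao and Wee [5] give a spherical version and study critical thresholds for geometric graphs and kernel matrices.

The exponent $3/2$ is known for graphs. The closest result is due to Bangachev and Bresler [6], who found it, up to logarithms, for even connection functions on the hypercube. Mao, Wu and Xu [7] conjectured a spectral criterion for general spherical kernels. Luo [8] gave counterexamples, and Huang and Li [9] study general kernels, including even ones.

The graph results observe one bit per pair and have identically distributed latent points. We observe every absolute correlation without noise, so our positive results cover all graphs obtained by thresholding $\mathbf P$. We also allow an anomaly set. To our knowledge, neither the criterion $\Psi\to0$ nor the critical limit for $\mathbf P$ has appeared before.

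Several ideas are borrowed. Revealing one vertex at a time comes from Brennan, Bresler and Nagaraj [10]. The need to average over the posterior of the latent variables is stressed in [7], though our estimate is different. Centered triangle counts come from [2]. Proposition 2 is a noncentral and second-order form of the sphere approximation of Diaconis and Freedman [11].

## III. MODEL AND INFERENCE

### A. Problem Statement

**Assumption 1**. The data matrix has $d+1\ge3$ i.i.d. Gaussian rows and $n$ columns. The population correlations are $\Sigma_{il}=\mu$ for distinct $i,l\le k$, and zero for other pairs. Here $2\le k\le n$ and $0\le\mu\le0.99$. We let $n\to\infty$, and $d,k,\mu$ may depend on $n$.

Changing the signs of streams does not change $\mathbf P$, and $0.99$ may be any constant below one. After centering, the sample correlations are $C_{il}=\langle u_i,u_l\rangle$. Here $u_i=z_i/|z_i|$, and $(z_1,\dots,z_n)$ has $d$ independent $\mathcal N(0,\Sigma)$ rows. Put $P_{il}=|C_{il}|$ and $G_{il}=\sqrt d\,C_{il}$.

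**Definition 1**. $\mathbf P$ is *asymptotically independent* if the total variation distance between the law of $(P_{il})_{i<l}$ and some sequence of product measures tends to zero.

We write $\lesssim$ for inequality up to a constant. We write $O_*(x)$ for a random variable whose $L^p$ norm is $\lesssim x$ for each fixed $p$. The Hellinger distance is $H(p,q)=\|\sqrt p-\sqrt q\|_2$.

For a law $\nu$ on $\mathbb R^j$, the *folded* law $|\nu|$ is that of the coordinatewise absolute value, denoted $\operatorname{abs}y$. Its root density at a point is the Euclidean norm of the root densities of $\nu$ at the $2^j$ preimages.

We use three standard facts.

*(F1) Concentration* [12]. We have $C_{il}=\Sigma_{il}+O_*(d^{-1/2})$. Suppose $n^3/d^2$ is bounded and $k\mu\to0$. Then $\|\mathbf C-\Sigma\|\lesssim\sqrt{n/d}$ outside an event of probability $2e^{-n}$. Hence every principal submatrix $I+\Delta$ of $\mathbf C$ has $\|\Delta\|=o(1)$ outside that event, and $\operatorname{tr}\Delta^4=O_*(1)$.

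*(F2) Sequential criterion* [13]. Let $\mathbb P,\mathbb Q$ be laws of a sequence of rows. Let $\delta_j$ be the squared Hellinger distance between their conditional laws of the next row, given the first $j$. If $\sum_j\delta_j\to0$ in $\mathbb P$-probability, then $\mathrm{TV}(\mathbb P,\mathbb Q)\to0$.

Indeed, let $\Lambda_j$ be the conditional likelihood ratios of $\mathbb Q$ to $\mathbb P$. The martingale $\prod\sqrt{\Lambda_j}/(1-\delta_j/2)$, stopped before $\sum\delta_j$ exceeds $\delta$, has mean one and second moment at most $(1-\delta/2)^{-2}$. So $\prod\Lambda_j\to1$ in probability.

*(F3) Square roots.* For $x\ge0$ and real $L$,
$$|\sqrt x-1-L/2|\lesssim|x-1-L|+L^2. \tag{1}$$
Let $p$ be a random density, $L$ a random function and $\mathcal A$ a $\sigma$-field. Minkowski's inequality, followed by (1) with $x=\mathbb E[(1+L/2)^2\mid\mathcal A]$, gives
$$\mathbb E\big\|\sqrt{\mathbb E[p|\mathcal A]}-1-\tfrac12\mathbb E[L|\mathcal A]\big\|_2^2\lesssim \mathbb E\|\sqrt p-1-\tfrac12L\|_2^2+\mathbb E\|L\|_4^4 . \tag{2}$$

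### B. One Row of the Matrix

Fix $\theta\ge0$ and let $\gamma=\mathcal N(\theta\mathbf 1,I_j)$. For $y\sim\mathcal N(\theta,1)$, define
$$\psi(y)=\mathbb E[\,y-\theta\mid |y|\,]=y\tanh(\theta y)-\theta,\qquad a=\|\psi\|_4^2 .$$
Jensen's inequality gives $a\le\sqrt3$. Also $|\psi(y)|\le\theta(y^2+1)$, so $a\lesssim\min\{1,\theta^2\}$. Put $h(y)=(y^2-1)/\sqrt2$.

For a correlation matrix $C=I+\Delta$ and $w\in\mathbb R^j$, let $B_{il}=\Delta_{il}^2$ and
$$\varepsilon=a|w|^2+a^2\mathbf 1^\top B\mathbf 1+a|B\mathbf 1|+\Big(\sum_i w_i^4\Big)^{1/2}+\|B\|_F,$$
$$L=\sum_iw_i\psi(y_i)+\sum_{i<l}\Delta_{il}\psi(y_i)\psi(y_l),\qquad T^\circ=\sum_{i<l}B_{il}h(y_i)h(y_l).$$
The moment inequality for multilinear forms gives $\|L\|_4^2\lesssim\varepsilon$. When $\theta=0$ it also gives $\|T^\circ\|_4\lesssim\varepsilon$.

**Proposition 1**. *Folding a Gaussian Row*. Let $r$ be the density of $|\mathcal N(\theta\mathbf 1+w,C)|$ with respect to $|\gamma|$. There is an absolute $c_0>0$ such that, if
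$$\varepsilon\le c_0,\qquad\|\Delta\|\le c_0,\qquad X:=\operatorname{tr}\Delta^4+|w|^2\le\varepsilon^{-1/5}, \tag{3}$$
then $\|r-1-L\|_2\lesssim\varepsilon$. If also $\theta=0$ and $w=0$, then $\|r-1-T^\circ\|_2\lesssim\varepsilon^{3/2}$.

*Proof*. The unfolded density has the Hermite expansion $\sum_\alpha c_\alpha \mathrm{He}_\alpha(y-\theta\mathbf 1)/\alpha!$, where
$$\sum_\alpha c_\alpha t^\alpha/\alpha!=\exp(w\cdot t+t^\top\Delta t/2).$$
Folding is an orthogonal projection in each coordinate. In the orthonormal Hermite basis, this projection is at most $\operatorname{diag}(1,2a,2,2,\dots)$ as a quadratic form.

Let the $\xi_i$ be independent, equal to $2a+2$ with probability $1/3$ and to $2a-1$ otherwise. Then $\mathbb E\xi_i=2a$, $\mathbb E\xi_i^p\ge2$ for $p\ge2$, and $|\xi_i|\le6$. By tensorization, any subsum of the expansion has, after folding, squared norm at most the corresponding sum of $c_\alpha^2\,\mathbb E\xi^\alpha/\alpha!$. Let $S_v$ be this sum over $|\alpha|=v$.

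*Low degrees.* Give vertex $i$ a set of $\alpha_i$ legs. Then $c_\alpha$ is a sum over partitions of the $v$ legs into pairs and singletons. A pair contributes $\Delta_{il}$ and a singleton contributes $w_i$. There are at most $v^v$ partitions and at most $2^v$ sequences of positive degrees. Also $\mathbb E\xi^\alpha\le6^va^{\#\{i:\alpha_i=1\}}$.

Apply Cauchy–Schwarz to $c_\alpha^2$. Fix the degrees and the partition, and sum over vertex labels, starting with the one-leg vertices. Each block becomes one of
$$a|w|^2,\qquad a^2\mathbf 1^\top B\mathbf 1,\qquad aB\mathbf 1,\qquad (w_i^2)_i,\qquad B .$$
Each has $\ell^2$ norm at most $\varepsilon$. Since $\Delta_{ii}=0$, every remaining label occurs in at least two factors. Summing one label at a time with Hölder's inequality bounds the total by the product of these norms. There are at least $\lceil v/2\rceil$ blocks, so
$$S_v\le(12v^2)^v\varepsilon^{\lceil v/2\rceil}. \tag{4}$$

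*High degrees.* Put $\Xi=2\operatorname{diag}(\xi)$. Then $\sum_v2^vS_v=\mathbb Ee^F$, where
$$F=\sum_{q\ge1}\frac{\operatorname{tr}(\Delta\Xi)^{2q}}{2q}+w^\top\Xi(I-\Delta\Xi)^{-1}w .$$
For positive $\Xi$, the underlying identity is the Gaussian $\chi^2$ formula with parameters $\Xi^{1/2}w$ and $\Xi^{1/2}\Delta\Xi^{1/2}$. It extends analytically because $\|\Delta\|\|\Xi\|\le1/2$.

We have $F\le2\xi^\top B\xi+O(X)$. Center the $\xi_i$ and apply the Hoeffding and Hanson–Wright inequalities. Since $\varepsilon\le c_0$, they give $\mathbb E\exp(2\xi^\top B\xi)\lesssim1$. So the degrees above $V=\lceil K\varepsilon^{-1/5}\rceil$ contribute $\lesssim\varepsilon^3$, for a large constant $K$. Up to degree $V$, the numbers $(12v^2\sqrt\varepsilon)^v$ decrease geometrically if $c_0$ is small. With (4), this gives
$$\sum_{v\ge3}S_v\lesssim\varepsilon^2,\qquad\sum_{v\ge5}S_v\lesssim\varepsilon^3 .$$

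The terms of degree at most two fold to $1+L$, up to an error of norm $\lesssim a|w|^2+(\sum w_i^4)^{1/2}$. If $\theta=0$ and $w=0$, the terms of degree at most four fold exactly to $1+T^\circ$. ∎

We will take $\Delta$ as in (F1) and $w$ random with $|w|=O_*(1)$. Then $X=O_*(1)$. By Markov's inequality, (3) fails with probability $\lesssim\|\varepsilon\|_8^p+e^{-n}$ for $p=2,4$. Use (1) when (3) holds and $\|\sqrt r\|_2=1$ when it fails. This gives
$$\mathbb E\|\sqrt r-1-L/2\|_2^2\lesssim\|\varepsilon\|_8^2+e^{-n}. \tag{5}$$
When $\theta=0$, $w=0$ and $\|\varepsilon\|_8\lesssim1$, it also gives
$$\mathbb E\|\sqrt r-1-T^\circ/2\|_2^2\lesssim\|\varepsilon\|_8^3+e^{-n}. \tag{6}$$

**Proposition 2**. *Effect of Normalization*. Let $z\sim\mathcal N(v,I_d)$ with $v\in\mathbb R^j\times\{0\}$, and put $D=d+|v|^2$. Let $y$ consist of the first $j$ coordinates of $\sqrt D\,z/|z|$.

(a) The law of $y$ is within Hellinger distance $\lesssim(j+|v|^2)/d$ of $\mathcal N(v,I_j)$.

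(b) Let $v=0$ and $j\le n=o(d)$. The density of $y$ with respect to $\mathcal N(0,I_j)$ is a function $g(|y|^2)$. Uniformly in $j$, it satisfies $\sqrt g=1+\ell/2+o(n/d)$ in $L^2(\chi^2_j)$, where
$$\ell(q)=\frac{2j-(q-j)^2}{4d}.$$

*Proof*. (a) Put $J=j+|v|^2$ and $R=|z|$. We may assume that $d$ is large and $J\le d/2$. The density $p$ of $y$ is proportional to
$$(D-|y|^2)^{(d-j-2)/2}\,\mathcal M(\langle v,y\rangle/\sqrt D),\qquad \mathcal M(x)=\int_0^\infty s^{d-1}e^{-s^2/2+sx}ds .$$
Therefore
$$\nabla\log p+y-v=y\,\frac{J+2-|y|^2}{D-|y|^2}+v\Big(\frac{\mathbb E[R\mid y]}{\sqrt D}-1\Big). \tag{7}$$

Since $\sqrt D/R=1+O_*(d^{-1/2})$, we have $|y|^2=J+O_*(\sqrt J)$ and $\langle v,y\rangle=|v|^2+O_*(|v|)$. Also $D-|y|^2=D\chi^2_{d-j}/R^2$ has reciprocal $O_*(1/d)$. So the first term of (7) is $O_*(J/d)$.

Next, $\mathbb E[R\mid y]=(\log\mathcal M)'(\langle v,y\rangle/\sqrt D)$. The Brascamp–Lieb inequality gives $0\le(\log\mathcal M)''\le1$, so this conditional mean has variance $\lesssim|v|^2/d$. Moreover $0\le\sqrt D-\mathbb ER\le\operatorname{Var}(R)/\sqrt D\le1/\sqrt D$. The second term thus has $L^2$ norm $\lesssim J/d$. The Gaussian logarithmic Sobolev inequality bounds the relative entropy, and hence $H^2$, by the mean square of (7).

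(b) Here $(\log g)'(q)=(j+2-q)/(2(d-q))$. So $g=g(j+2)e^{-\phi}$ with $\phi\ge0$, and for $q\le d/2$,
$$\phi(q)=\frac{(q-j-2)^2}{4d}\Big(1+O\Big(\frac{q+j}d\Big)\Big).$$
The event $q>d/2$ has exponentially small probability. Hence $e^{-\phi/2}=1-(q-j)^2/(8d)+o(n/d)$ in $L^2$. The condition $\mathbb Eg=1$ gives $g(j+2)=1+j/(2d)+o(n/d)$. ∎

### C. Streams Without Anomalies

If $d<n$, then $\mathbf P$ is at distance one from every product measure. To see this, note that $\mathbf P$ lies in the zero set of the nonzero polynomial obtained by multiplying the determinants of all its off-diagonal signings. Its entries have no atoms. Remove from the zero set all points with a coordinate at an atom of the given product measure. What remains has probability one for $\mathbf P$ and zero for the product.

**Proposition 3**. *The Critical Window*. Let $\mu=0$ and $n^3/d^2\to c\in[0,\infty]$. The total variation distance between the law of $(P_{il})_{i<l}$ and the product of its marginals tends to $\operatorname{erf}\sqrt{c/24}$.

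*Proof*. First let $c<\infty$. Let $\mathbb Q$ make the $|G_{il}|$ independent $|\mathcal N(0,1)|$ variables. By Proposition 2(a), the product of the marginals is within Hellinger distance $\lesssim n/d$ of $\mathbb Q$.

Call a random function *negligible* if its squared $L^2$ norm has expectation $o(1/n)$, uniformly in $j$. Errors of size $o(n/d)$ are negligible.

Given $u_1,\dots,u_j$ with Gram matrix $C=I+\Delta$, the row $y=(G_{i,j+1})_{i\le j}$ has density $\varphi_C(y)g(q)$. Here $\varphi_C$ is the density of $\mathcal N(0,C)$ and $q=y^\top C^{-1}y$. Under $\varphi_C$, the variable $q$ is $\chi^2_j$, and $|y|^2-q$ has $L^8$ norm $\lesssim\|\Delta\|_F=O_*(n/\sqrt d)$. This is $o(\sqrt n)$. So Proposition 2(b) shows that the root density is
$$\sqrt{\varphi_C}\,\big(1+\ell(|y|^2)/2\big)$$
up to a negligible error.

Now fold, and write $\ell=\ell(|y|^2)$. Since $|1+\ell/2|-(1+\ell/2)\le\ell^2$, the root density relative to $|\gamma|$ is $\sqrt r\,(1+\ell/2)$ up to a negligible error. We apply (6) with $\varepsilon=\|B\|_F=O_*(n/d)$. The cross term is negligible because
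$$\|(\sqrt r-1)\ell\|_2^2\le\|\sqrt r-1\|_2\Big(\int(r+1)\ell^4\,d|\gamma|\Big)^{1/2}.$$
Also $\ell=-d^{-1}\sum_{i<l}h(y_i)h(y_l)$ up to an error of norm $\lesssim\sqrt n/d$. Thus the root density is $1+T_j/2$ up to a negligible error, where
$$T_j=\frac{\sqrt2}d\sum_{i<l\le j}h(G_{il})h(y_i)h(y_l).$$

The function $T_j$ involves the past only through $\mathbf P$. Put $V_j=2d^{-2}\sum_{i<l\le j}h(G_{il})^2$. Let $\widetilde{\mathbb P}$ have conditional densities $(1+T_j/2)^2/(1+V_j/4)$ relative to $\mathbb Q$. Their square roots also equal $1+T_j/2$ up to negligible errors. By convexity of $H^2$ and (F2), the true law is within $o(1)$ of $\widetilde{\mathbb P}$.

Under $\mathbb Q$, the $T_j$ are martingale differences with conditional variances $V_j$. We have $\sum V_j\to c/3$ in probability and $\sum\mathbb ET_j^4\lesssim n^5/d^4\to0$. The martingale central limit theorem gives
$$\log\frac{d\widetilde{\mathbb P}}{d\mathbb Q}=\sum T_j-\frac14\sum T_j^2-\frac14\sum V_j+o_{\mathbb Q}(1)\ \Rightarrow\ \mathcal N(-c/6,\,c/3).$$
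Hence $\mathbb E_{\mathbb Q}(1-d\widetilde{\mathbb P}/d\mathbb Q)_+\to\operatorname{erf}\sqrt{c/24}$.

For $c=\infty$, we may assume $d\ge n$. Restrict to submatrices that realize arbitrarily large finite values of $c$. ∎

### D. Streams With an Anomaly Set

Throughout this subsection, assume $\Psi\to0$. Then $k\mu\to0$. If $\kappa=1$, this follows from $(k\mu)^2\le k^3\mu^2$. Otherwise it follows from $(k\mu)^6=(k^3\mu^2\kappa^2)(k^3/d^2)$. Put $\theta=\mu\sqrt d$, so that $a\lesssim\kappa$.

Let $\mathcal F_j=\sigma(z_1,\dots,z_j)$, and let $\mathcal A_j$ be generated by the absolute correlations among these streams. Fix $1\le j<k$. Write $Z=\sum_{i\le j}z_i$, $U=(u_1,\dots,u_j)$ and $C=U^\top U=I+\Delta$. Given $\mathcal F_j$,
$$z_{j+1}\sim\mathcal N(bZ,s^2I_d),\qquad b=\frac\mu{1+(j-1)\mu},\qquad 1-s^2=jb\mu\le j\mu^2 .$$
We compare the row $y=\sqrt d\,U^\top u_{j+1}$ with $\mathcal N(m,C)$, where $m=bU^\top Z$.

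Apply Proposition 2(a) in the span of $U$, with $v=bZ/s$. Here $|v|^2=(1-s^2)\chi/s^2$ with $\chi\sim\chi^2_d$. Therefore
$$\frac dD=\frac{s^2}{1+(1-s^2)(\chi/d-1)},\qquad 1-\frac dD=O_*(j\mu^2),\qquad\sqrt{\frac dD}=s+O_*\Big(\frac{j\mu^2}{\sqrt d}\Big).$$
Replacing $\mathcal N(\sqrt{d/D}\,v,(d/D)I_j)$ by $\mathcal N(sv,I_j)$ thus costs $O_*(j^3\mu^4)$ in $H^2$. Mapping by $U^\top$ gives
$$\mathbb E\,H^2\big(\mathrm{law}(y\mid\mathcal F_j),\mathcal N(m,C)\big)\lesssim k^2/d^2+k^3\mu^4=o(1/k). \tag{8}$$

Put $w=m-\theta\mathbf 1$. Given $z_i$, the vector $Z$ is Gaussian with mean $(1+(j-1)\mu)z_i$ and covariance at most $2jI_d$. Hence $w_i=O_*(\mu\sqrt k)$. Using (F1) and $\kappa(\mu^2+1/d)\le2\mu^2$, we obtain
$$\varepsilon=O_*\big(\kappa k^2\mu^2+k^{3/2}\mu^2+k/d\big).$$
It follows that
$$k\|\varepsilon\|_8^2\lesssim(k^3\mu^2\kappa^2)(k\mu)^2+(k\mu)^4+k^3/d^2\to0. \tag{9}$$

We also need a moment bound. Write $y=(\sqrt d/|z_{j+1}|)(m+sU^\top\eta)$, with $\eta$ standard Gaussian and independent of $\mathcal F_j$. Since $\sqrt d/|z_{j+1}|=1+O_*(d^{-1/2})$ and $|m|=O_*(\mu\sqrt{kd})$,
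$$e\cdot(y-m)=O_*(1)\quad\text{for every $\mathcal F_j$-measurable unit vector }e. \tag{10}$$

**Proposition 4**. *The Signs Stay Hidden*. For a deterministic unit vector $e$, put $Y=e\cdot(y-m)$. Then
$$\mathbb E\big(\mathbb E[Y\mid\mathcal F_j,\operatorname{abs}y]\big)^2\lesssim\kappa+k^{-1/2}.$$

*Proof*. By (F1) and (10), we may work on the event $\|\Delta\|\le c_0$.

First suppose that $y\sim\mathcal N(m,C)$ given $\mathcal F_j$. Put $t=k^{-1/4}$ and $\sigma^2=e^\top Ce\le2$. Tilting by $e^{\pm tY-t^2\sigma^2/2}$ shifts the mean by $\pm tCe$. Let $\Lambda_\pm$ be the likelihood ratio of the folded tilted law to the folded original law. Jensen's inequality gives
$$\pm t\,\mathbb E[Y\mid\mathcal F_j,\operatorname{abs}y]\le t^2+\log\Lambda_\pm\le t^2+2|\sqrt{\Lambda_\pm}-1| .$$

The shift changes $L$ by a function of squared norm $\lesssim t^2\kappa$. The new value of $\varepsilon$ is $\lesssim\varepsilon+t^2$. Applying (5) and (9) to both laws gives $\mathbb E(\sqrt{\Lambda_\pm}-1)^2\lesssim t^2\kappa+1/k$. So the mean square in question is
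$$\lesssim t^2+\kappa+1/(kt^2)\lesssim\kappa+k^{-1/2}.$$

To pass to the true law, clip $Y$ at $\pm K$, where $K=k^{1/8}$. Under either law, the tenth moment bounds the mean square clipping error by $O(1/k)$.

Fix the past. Let $x$ be the vector of root densities at the preimages of a folded point, and let $\widehat Y$ be the diagonal matrix of clipped values there. The $L^2$ norm of the posterior mean is the Lebesgue $L^2$ norm of $\langle x,\widehat Yx\rangle/|x|$. This function of $x$ is $3K$-Lipschitz. By (8), changing the law adds an error of mean square $o(K^2/k)$. ∎

**Proposition 5**. *Sufficiency*. If $\Psi\to0$, the law of $(|G_{il}|)_{i<l}$ is within total variation distance $o(1)$ of a product law. Its factors are $|\mathcal N(\mu\sqrt d,1)|$ for $l\le k$ and $|\mathcal N(0,1)|$ otherwise.

*Proof*. We show that $\sum_j\mathbb E\delta_j\to0$ and apply (F2).

*Normal rows.* For $j\ge k$, the vector $u_{j+1}$ is uniform and independent of the past. Use Proposition 2(a) with $v=0$, and (5) with $\theta=0$ and $w=0$. Here $L=0$ and $\varepsilon=O_*(n/d+k\mu^2)$. By convexity of $H^2$, these rows contribute $\lesssim\Psi+ne^{-n}$ in total.

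*Anomalous rows.* For $j<k$, equations (2), (5), (8) and (9) give
$$\mathbb E\delta_j\lesssim\mathbb E\big\|\mathbb E[L\mid\mathcal A_j]\big\|_2^2+o(1/k).$$
For $j=1$, the first term is $O(\mu^2)$. For $j\ge2$, orthogonality and exchangeability bound it by a constant times
$$\kappa k\,\mathbb E\big(\mathbb E[w_j\mid\mathcal A_j]\big)^2+\kappa^2k^2\,\mathbb E\big(\mathbb E[\Delta_{1j}\mid\mathcal A_j]\big)^2. \tag{11}$$

Regard stream $j$ as the new stream at step $j-1$, and mark the quantities of that step with primes. Then $\mathcal A_j\subset\sigma(\mathcal F_{j-1},\operatorname{abs}y')$, so Proposition 4 also bounds conditional means given $\mathcal A_j$.

First, $\sqrt d\,\Delta_{1j}=\theta+w_1'+(y_1'-m_1')$. Hence
$$\mathbb E\big(\mathbb E[\Delta_{1j}\mid\mathcal A_j]\big)^2\lesssim\mu^2+k^{-1/2}/d .$$

Second,
$$w_j=b|z_j|+\frac b{\sqrt d}\sum_{l<j}|z_l|y_l'-\theta,\qquad\sum_{l<j}|z_l|m_l'=b'|Z'|^2=(j-1)\mu\chi' .$$
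Now use $b(1+(j-1)\mu)=\mu$. Also apply (10) in the direction of $(|z_l|/\sqrt d-1)_{l<j}$, a vector of length $O_*(\sqrt{k/d})$. This gives
$$w_j=b\sum_{l<j}(y_l'-m_l')+O_*(\mu).$$
By Proposition 4, $\mathbb E(\mathbb E[w_j\mid\mathcal A_j])^2\lesssim\mu^2k(\kappa+k^{-1/2})$.

Thus (11) is $\lesssim k^2\mu^2\kappa^2+k^{3/2}\mu^2\kappa$. Its sum over $j<k$ is
$$\lesssim k^3\mu^2\kappa^2+k\mu\,(k^3\mu^2\kappa^2)^{1/2}\to0 .\qquad∎$$

### E. Detecting the Dependence

**Proposition 6**. *Necessity*. If $\Psi\not\to0$, then $\mathbf P$ is not asymptotically independent.

*Proof*. We pass to subsequences freely. By Section III.C we may assume $d\ge n$. Write the anomalous streams as $z_i=\sqrt\mu f+\sqrt{1-\mu}\,g_i$, with independent standard Gaussian vectors. Condition on $f$ in the event $d/2\le|f|^2\le2d$, whose probability tends to one. The streams are now independent. Say that anomalous streams have type $\nu=\mu$ and normal streams have type $\nu=0$.

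*One stream.* Put $e=f/|f|$ and write $u=te+\sqrt{1-t^2}\,\omega$. Here $\omega$ is uniform on the unit sphere of $e^\perp$ and independent of $t$. Also $t=x/\sqrt{x^2+\chi^2_{d-1}}$, where $x\sim\mathcal N(\zeta,1)$ and $\zeta^2\asymp\nu d$.

Let $\tau=\zeta/\sqrt{\zeta^2+d}$. Then $\tau^2\asymp\nu$, and $\tau$ is bounded away from one. By the delta method and $|t|\le1$, the variable $\sqrt d(t-\tau)$ has bounded moments of every order. All its limit laws are nondegenerate Gaussians.

Put $W=uu^\top$, with mean $\overline W$ and covariance operator $\Gamma$. A linear function of $W$ is a constant plus three uncorrelated terms,
$$\lambda_0(t^2-\mathbb Et^2),\qquad t\sqrt{1-t^2}\,\langle x_0,\omega\rangle,\qquad(1-t^2)\,\omega^\top A_0\omega,$$
where $A_0$ is traceless on $e^\perp$. The behavior of $t$ and the moments of the sphere give three facts.

1. Affine functions of $W$ have $L^8$ norm $\lesssim L^2$ norm. By Minkowski's inequality, so do bilinear forms in independent streams.
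2. $\Gamma$ vanishes on $I$. It has $d$ eigenvalues of order $(\nu+1/d)/d$, and $ee^\top-I/d$ is one of the corresponding eigenvectors. Its other eigenvalues, of which there are $\asymp d^2$, have order $1/d^2$.
3. If $\nu d\to\infty$, then $\overline W=I/d+\lambda(ee^\top-I/d)$ with $\lambda\asymp\nu$.

*The testing principle.* For a pair $i=(i',i'')$ of streams of one type, put $A_i=W_{i'}-W_{i''}$. Since $\langle W_i,W_l\rangle=P_{il}^2$, the statistics $S$ below are functions of $\mathbf P$. Each changes sign if all pairs in one group are swapped within a single rectangular block of $\mathbf P$. The swap preserves the law of that block.

Under asymptotic independence, that block is asymptotically independent of the other entries, so $S$ is asymptotically symmetric. It therefore suffices to find a deterministic $\sigma>0$ with
$$\mathbb E[S\mid f]\gtrsim\sigma,\qquad\mathbb E[S^2\mid f]\lesssim\sigma^2. \tag{12}$$
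Every limit law of $S/\sigma$ then has positive mean, and so is not symmetric.

*Triangles.* Suppose $n^3/d^2\gtrsim1$. Take three groups of $m\le n/12$ pairs, all of the more common type. Sum over one pair from each group:
$$S=\sum_{i,j,l}\langle A_i,A_j\rangle\langle A_j,A_l\rangle\langle A_l,A_i\rangle .$$
Let $\Gamma_c=\operatorname{Cov}A_i=2\Gamma$, $v=\operatorname{tr}\Gamma_c^2$ and $\rho=\operatorname{tr}\Gamma_c^3/v^{3/2}$. The rank of $\Gamma_c$ is at most $d^2$, so $1/d\le\rho\le1$. By fact 2, $v$ and $\rho$ have deterministic orders. Choose $m$ with $m^3\rho^2\asymp1$.

The mean is $m^3\rho v^{3/2}$. Group the covariances by whether three, two or one indices are shared. Fact 1 gives
$$\operatorname{Var}S\lesssim m^3v^3+m^4v\operatorname{tr}\Gamma_c^4+m^5(\operatorname{tr}\Gamma_c^3)^2\lesssim m^3v^3,$$
since $\operatorname{tr}\Gamma_c^4\le(\operatorname{tr}\Gamma_c^3)^{4/3}$. Thus (12) holds.

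*Two-edge paths.* Suppose $\mu d\to\infty$. Take $p$ center pairs of one type, and two further disjoint groups $J,J'$ of $m$ anomalous streams. Put
$$S=\sum_{i\le p}\sum_{j\in J}\sum_{l\in J'}\langle A_i,W_j\rangle\langle A_i,W_l\rangle .$$
Let $\Gamma_c=\operatorname{Cov}A_i$, and let $\overline W,\Gamma$ refer to the anomalous type. Define
$$\beta=\langle\overline W,\Gamma_c\overline W\rangle,\qquad v=\beta+\operatorname{tr}(\Gamma_c\Gamma),\qquad\rho=\beta/v,\qquad\Lambda=\|\Gamma_c\|\|\Gamma\| .$$
Facts 2 and 3 give the following orders.

| Centers | $\beta$ | $v$ | $\rho$ | $\Lambda$ |
|---|---|---|---|---|
| anomalous | $\mu^3/d$ | $\mu^2/d+1/d^2$ | $\mu\kappa$ | $\mu^2/d^2$ |
| normal | $\mu^2/d^2$ | $1/d^2$ | $\mu^2$ | $\mu/d^3$ |

In both cases $\Lambda\lesssim v/d$. The mean is $pm^2\beta$. Up to exchanging $j$ and $l$, the possible sets of shared indices are $ijl$, $ij$, $i$, $jl$ and $j$. In that order they give
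$$\operatorname{Var}S\lesssim pm^2v^2+pm^3v\beta+pm^4\beta^2+p^2m^2\Lambda v+p^2m^3\Lambda\beta .$$
The first three terms use fact 1. The last two use $\operatorname{Var}\langle W_j,\Gamma_cW_l\rangle\le2\Lambda v$ and $\operatorname{Var}\langle W_j,\Gamma_c\overline W\rangle\le\Lambda\beta$.

If $pm^2\rho^2\asymp1$, then $m\rho\lesssim1$. Also $p\le d$. So the variance is $\lesssim pm^2v^2$, and (12) holds.

*Choosing the sizes.* The triangle test lets us assume $n^3/d^2\to0$.

If $k\ge4$ and $k^3\mu^2\kappa^2\gtrsim1$, then $\mu d\to\infty$. Use anomalous centers, with $p=m\le k/4$ and $m^3\mu^2\kappa^2\asymp1$.

In the remaining case, $nk^2\mu^4\gtrsim1$, and either $k\le3$ or $k^3\mu^2\kappa^2\to0$. Since $nk^2\mu^4\le(n^3/d^2)(d\mu^2)^2$, we have $d\mu^2\to\infty$ and $\kappa=1$. It follows that $k\le n/2$ eventually. Use normal centers, with $p\le n/4$, $m\le k/2$ and $pm^2\mu^4\asymp1$. ∎

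### F. Put Together

**Proposition 7**. *The Independence Criterion*. Under Assumption 1, $\mathbf P$ is asymptotically independent if and only if $\Psi\to0$.

*Proof*. Combine Propositions 5 and 6. ∎

## IV. CONSEQUENCES AND EVALUATION

The evaluation here is analytic, and no experiments are reported.

### A. The Independence Hypothesis in Detection

For a fixed $\mu>0$, we have $\Psi\to\infty$, so no window length makes the entries independent. When $d\ge n\ge k+2$, the test with normal centers shows this using only entries outside the anomaly block. Gaussian data in this range therefore violate even the weaker hypothesis of the degeneration theorem in [1]. This does not refute that theorem's conclusion.

### B. A Longer Window Can Destroy Independence

Take $k=n$, so that $\mu$ is a background correlation. Then $\Psi\asymp n^3/d^2+n^3\mu^2\kappa^2$. Some window length gives independence if and only if $n\mu\to0$. When $n^{-3/2}\lesssim\mu\ll1/n$, the admissible lengths are exactly
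$$n^{3/2}\ll d\ll n^{3/2}(n\mu)^{-3}.$$
For example, $\mu=n^{-5/4}$ gives $n^{3/2}\ll d\ll n^{9/4}$. In a longer window the correlations lean more towards a common sign, and folding no longer hides their dependence.

### C. The Cost of Taking Absolute Values

The passage to absolute values is presented in [1] as losing no generality. For weak anomalies it can lose the whole signal.

**Proposition 8**. *Anomalies Erased by Folding*. Let $\log^2n\ll k\ll\sqrt n$, $d\gg n^{3/2}$ and $\mu=k^{-1/4}d^{-1/2}$. Test independent streams against an anomaly set placed uniformly at random. Some test based on $\mathbf C$ has both error probabilities tending to zero. For every test based on $\mathbf P$, their sum is at least $1-o(1)$.

*Proof*. Under the null, the largest eigenvalue over all $k\times k$ principal submatrices of $\mathbf C$ is $1+O(\sqrt{k\log n/d})$ with high probability. This follows from Gaussian concentration and a union bound. Under the alternative, it is at least $1+(k-1)\mu-O(\sqrt{k/d})$. The two are separated because $k\gg\log^2n$.

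Here $\Psi\to0$. So Proposition 5 replaces $\mathbf P$ by independent folded Gaussians, with $\theta=k^{-1/4}$. The likelihood ratio of one anomalous entry has second moment $\cosh\theta^2\le e^{\theta^4/2}$. Let $K$ be the overlap of two independent random $k$-sets. The full likelihood ratio has second moment at most
$$\mathbb Ee^{\theta^4K^2/4}\le\mathbb Ee^{K/4}\le\Big(1+\frac kn(e^{1/4}-1)\Big)^k\to1 .$$
Hence the total variation distance between the two hypotheses tends to zero. ∎

## V. CONCLUSION & FUTURE WORK

We have determined when the absolute correlations of Gaussian streams with one anomaly set are asymptotically independent. Without anomalies, discarding signs lowers the required window length from $n^3$ to $n^{3/2}$, and the transition has an explicit profile. With anomalies, two further sources of dependence appear, and the three together decide the question.

For $\mu>0$ we have not computed the limiting distance when $\Psi$ stays of constant order. Several anomaly sets and non-Gaussian streams also remain open.
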